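# Power iteration and inverse power iteration for the asymmetric eigenvalue complementarity problem: which matrices converge on every proper cone?

Claude

*Autonomous unpublished manuscript*

**Summary**

For a symmetric definite matrix, the complementarity power iteration method (CPIM) and its inverse version (ICPIM) are globally convergent, in the sense that every accumulation point solves the eigenvalue complementarity problem. We determine how far symmetry can be relaxed. In dimension $n\ge5$, the ICPIM for a negative definite matrix is globally convergent on every proper cone if and only if the matrix is symmetric, is a shifted skew-symmetric matrix, or belongs to one of two explicit families of low-rank modifications of a scalar matrix. For the CPIM with a suitable shift, the list is the same without the skew-symmetric family. The Pareto cone is almost as restrictive. Let $n\ge21$, and suppose that $A-\alpha I$ has rank at least three for every real $\alpha$. If $A$ is not on the list for the chosen method, then, in some orthonormal basis, that method fails on the Pareto cone, and the failure survives small changes of the matrix and the starting point.

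**KEYWORDS**

asymmetric matrix, eigenvalue complementarity problem, global convergence, inverse power iteration method, Pareto cone, power iteration method

## 1 | INTRODUCTION

Eigenvalue problems with cone constraints describe the instability of mechanical systems with frictional contact [1] and the exponential solutions of processes governed by complementarity conditions [2]. Given a real $n\times n$ matrix $A$ and a closed convex cone $K$ with dual cone $K^*$, the eigenvalue complementarity problem (EiCP) asks for $\lambda\in\mathbb R$ and $x\ne0$ such that

$$x\in K,\qquad \lambda x-Ax\in K^*,\qquad \langle x,\lambda x-Ax\rangle=0. \tag{1}$$

Such an $x$ is called a $K$-eigenvector of $A$.

When $A$ is symmetric, (1) describes the stationary points of the Rayleigh quotient [3]. The asymmetric problem has no such description. It has been treated by enumerative methods [4], semismooth Newton methods [5], splitting methods [6], and DC programming [7]. As noted in the work of Niu [7], enumeration is reliable but costly, whereas the local methods may fail.

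The CPIM was studied in the work of Pinto da Costa and Seeger [8], where it was shown that a limit of the iterates, if it exists, solves (1). Abdi and Shakeri [9] introduced the ICPIM and proved that, for symmetric definite matrices, all accumulation points of both methods solve (1). Their theorems apply to general cones, including the Pareto cone $\mathbb R^n_+$ in every orthonormal basis. They also tested an asymmetric matrix, for which the ICPIM succeeded in every run and the CPIM in none. This raises a question that does not appear to have been considered: *which matrices enjoy the same guarantee as the symmetric ones, and does the inverse iteration enlarge this class?*

In the present paper, the question is answered for proper cones when $n\ge5$ (Theorems 1 and 2). Exactly three asymmetric families occur, and the inverse iteration gains exactly one of them, the shifted skew-symmetric matrices. For $n\geq 21$, apart from modifications of scalar matrices of rank at most two, the same answer is obtained if only rotated copies of the Pareto cone are allowed (Theorem 3).

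Several ideas are borrowed. The exclusion of closed ascending curves is Ville's axiom from demand theory [10]. Lemma 5 is related to the classical fact that an integrable linear one-form is closed or depends on only two variables [11]. In the skew-symmetric case the ICPIM is a normalized proximal point method [12], and the argument that keeps its iterates away from zero adapts one used for homogeneous self-dual embeddings [13]. The trapping region in Theorem 3 is a discrete form of the grazing mechanism for piecewise smooth systems [14].

Section 2 fixes the notation and defines the four families. Convergence is proved in Section 3 and its converse in Section 4. Section 5 deals with the Pareto cone, and Section 6 applies the results to the experiments in [9].

## 2 | PRELIMINARIES

Throughout, $n\ge3$ and $K\neq\{0\}$ is a closed convex cone. It is *pointed* if it contains no line, and *proper* if it also has interior points. The set of unit vectors of $K$ is denoted by $\Sigma_K$. Two cones are close if these sets are close in the Hausdorff distance.

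We write $A=S+\Omega$, with $S$ symmetric and $\Omega$ skew-symmetric, and $\lambda(x)=\langle Ax,x\rangle/\|x\|^2$. Definiteness of $A$ means definiteness of $S$. For a subspace $V$ with orthogonal projector $P_V$, the compression of $A$ to $V$ is $A_V=P_VA|_V$. A *plane* is a two-dimensional subspace.

The two methods are treated together. By *the method* we mean the CPIM if $A$ is positive definite and the ICPIM if $A$ is negative definite. Either condition can be reached by a shift $A+\beta I$, which does not change the $K$-eigenvectors.

**Algorithm 1** (CPIM and ICPIM). Given $x\in\Sigma_K$, find $v=v(x)$ such that

$$v\in K,\quad w\in K^*,\quad\langle v,w\rangle=0,\qquad w=\begin{cases}v-Ax&\text{(CPIM)},\\-x-Av&\text{(ICPIM)},\end{cases} \tag{2}$$

and set $H_K(x)=v/\|v\|$. The iteration is $x_{k+1}=H_K(x_k)$.

We use the following facts.

- **(P1)** Problem (2) is strongly monotone. Hence it has a unique solution for every $x\in\mathbb R^n$, which is positively homogeneous and Lipschitz in $x$, with a constant independent of $K$ [15]. On $\Sigma_K$ we have $v\neq0$, and the fixed points of $H_K$ are the unit $K$-eigenvectors [9].
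- **(P2)** $H_K(x)$ is jointly continuous in $(A,K,x)$. Indeed, the solutions of (2) are locally bounded, and their limit points solve the limiting problem.
- **(P3)** If $K$ spans $V$, $x\in V$, and $v$ lies in the relative interior of $K$, then $P_Vw=0$. Thus $v=A_Vx$ for the CPIM and $v=-A_V^{-1}x$ for the ICPIM.

**Definition 1.** The method is *globally convergent on $K$* if, for every $x_0\in\Sigma_K$, every accumulation point of $\{x_k\}$ is a $K$-eigenvector. It *fails from $x_0$* if no accumulation point is a $K$-eigenvector.

**Definition 2.** A matrix $B$ is *planar* if $B=P_EBP_E$ for some plane $E$. The matrix $A$ is of

- *type I* if it is symmetric;
- *type II* if $A=\alpha I+B$, where $B$ is planar and asymmetric and $\det B_E\le0$;
- *type III* if $A=\alpha I+B$, where $B$ is planar and asymmetric and $B+B^T$ is negative semidefinite and nonzero;
- *type IV* if $A=\alpha I+\Omega$ with $\Omega\ne0$.

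The types are invariant under shifts and orthogonal similarity. If a matrix of type II, III, or IV is definite, then $\alpha$ has the sign of that definiteness.

## 3 | GLOBAL CONVERGENCE WITHOUT SYMMETRY

### 3.1 | Ascending arcs

Let $x,y$ be linearly independent unit vectors, and let $\gamma(t)$ be the normalization of $(1-t)x+ty$. The arc from $x$ to $y$ is *ascending* if

$$\langle A\gamma(t),\gamma'(t)\rangle>0,\qquad 0\le t\le1. \tag{3}$$

This condition is open in $(x,y)$. Because $\gamma'\perp\gamma$, it is unaffected by shifts of $A$.

**Lemma 1.** *Let $A$ be definite and $x\in\Sigma_K$. If $x^+=H_K(x)\ne x$, then the arc from $x$ to $x^+$ is ascending.*

*Proof.* By (2), $\langle v,x\rangle\ge\langle Ax,x\rangle>0$ for the CPIM, and $\langle v,x\rangle=-\langle Av,v\rangle>0$ for the ICPIM. Hence $c=\langle x,x^+\rangle\in(0,1)$, and $F=\operatorname{span}(x,x^+)$ is a plane. Since $w\perp x^+$ and $\langle w,x\rangle\ge0$, we have $P_Fw=s(x-cx^+)$ with $s\ge0$.

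Put $(L,f,g)=(A_F,x,x^+)$ for the CPIM and $(L,f,g)=(-A_F,x^+,x)$ for the ICPIM. In both cases, projecting the definition of $w$ onto $F$ gives

$$Lf=-\sigma f+ag,\qquad\sigma\ge0,\quad a>0.$$

Write $Lg=bf+dg$. Since $L$ is positive definite, its trace $d-\sigma$ and its determinant $-\sigma d-ab$ are positive. Thus $d>0$ and $b<0$. For $y=\xi f+\eta g\neq0$ with $\xi,\eta\ge0$,

$$y\wedge Ly=\big(a\xi^2+(d+\sigma)\xi\eta-b\eta^2\big)\,f\wedge g,$$

and the coefficient is positive. So, at each point $y$ of the arc, the tangential component of $Ly$ points from $f$ towards $g$. This is (3) in both cases. □

**Lemma 2.** *If $\{x_k\}$ has an accumulation point that is not a $K$-eigenvector, then there is a closed polygon of ascending arcs whose vertices are iterates.*

*Proof.* Let $\bar x$ be such a point. Then no iterate is a fixed point. By Lemma 1, there are disjoint neighborhoods $\mathcal U$ of $\bar x$ and $\mathcal U'$ of $H_K(\bar x)$ such that all arcs from $\mathcal U$ to $\mathcal U'$ are ascending. Choose $k<l$ with $x_k,x_l\in\mathcal U$ and $x_{k+1}\in\mathcal U'$. The required polygon is $x_l\to x_{k+1}\to x_{k+2}\to\dots\to x_l$. □

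### 3.2 | The convergence theorem

**Theorem 1.** *Let $A$ be definite and let $K$ be pointed. The method is globally convergent on $K$ in each of the following cases:*

1. *$A$ is of type I or II;*
2. *$A$ is negative definite and of type III or IV;*
3. *$A=\alpha I+B$ is of type III, and $\alpha$ exceeds a positive threshold depending only on $B$.*

*Proof.* **Types I and II.** By Lemma 2, it suffices to exclude a closed ascending polygon $\gamma$. For type I, $\langle A\gamma,\gamma\rangle$ would increase strictly along it, which is impossible.

For type II, the symmetric part of $B_E$ has negative determinant. Hence $\langle Bx,x\rangle=\langle p,x\rangle\langle q,x\rangle$ for some basis $p,q$ of $E$, and

$$B=a\,pq^T+b\,qp^T,\qquad a+b=1.$$

The condition $\det B_E\le0$ means $a,b\ge0$. With $\xi=\langle p,\gamma\rangle$ and $\eta=\langle q,\gamma\rangle$, condition (3) reads $a\eta\xi'+b\xi\eta'>0$.

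If $b=0$, then $\eta$ never vanishes, so $\xi$ is strictly monotone, which is impossible. The case $a=0$ is the same. If $ab>0$, the zeros of $\xi$ and $\eta$ are isolated. Away from them, the continuous function $\Phi=\operatorname{sgn}(\xi\eta)|\xi|^a|\eta|^b$ satisfies

$$\Phi'=|\xi|^{a-1}|\eta|^{b-1}(a\eta\xi'+b\xi\eta')>0,$$

which is again impossible on a closed curve.

**Types III and IV.** Put $C=(A-\alpha I)/|\alpha|$ and $u_0=x_0$. Define $u_{k+1}=v(u_k)/\alpha$ for the CPIM and $u_{k+1}=|\alpha|v(u_k)$ for the ICPIM. Then $x_k=u_k/\|u_k\|$ and

$$d_k:=u_{k+1}-u_k=C\hat u_k+w_k,\qquad w_k\in K^*,\quad w_k\perp u_{k+1}, \tag{4}$$

where $\hat u_k=u_k$ for the CPIM and $\hat u_k=u_{k+1}$ for the ICPIM. Therefore

$$\|u_{k+1}\|^2-\|u_k\|^2+\|d_k\|^2=2\langle C\hat u_k,u_{k+1}\rangle. \tag{5}$$

We first show that $d_k\to0$. For the ICPIM, the right side of (5) is nonpositive, so $\sum\|d_k\|^2<\infty$.

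For the CPIM and type III, choose an orthonormal basis $p,q$ of $E$ and $\sigma>0$ such that $\langle Bu,u\rangle\le-\sigma\langle p,u\rangle^2$ for all $u$. Write $B=G+c\,qp^T$ with $G$ symmetric, and put $\mathcal E(u)=\alpha\|u\|^2-\langle Gu,u\rangle$. By (5),

$$\begin{aligned}\mathcal E(u_{k+1})-\mathcal E(u_k)&=-\mathcal E(d_k)+2\langle Bu_k,u_k\rangle+2c\langle p,u_k\rangle\langle q,d_k\rangle\\&\le-\Big(\alpha-\|G\|-\frac{c^2}{2\sigma}\Big)\|d_k\|^2.\end{aligned}$$

If $\alpha>\|G\|+c^2/(2\sigma)$, then $\mathcal E\ge0$, and again $\sum\|d_k\|^2<\infty$.

Now suppose that some accumulation point is not a $K$-eigenvector. We shall find $z\in K$ such that

$$\langle z,C\hat u_k\rangle\ge0\ \text{ for all }k,\qquad\langle z,u_j\rangle>0\ \text{ for some }j. \tag{6}$$

By (4), $\langle z,u_k\rangle$ is then nondecreasing, so $\|u_k\|$ is bounded away from zero. Hence $x_{k+1}-x_k\to0$, and every accumulation point is a fixed point, a contradiction.

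For type IV, let $K_1$ be the closed convex cone generated by the iterates. It is pointed, so it has a compact convex base. By the minimax theorem, the antisymmetric form $\langle z,Cy\rangle$ has value zero on this base. Thus some nonzero $z\in K_1$ satisfies $\langle z,Cy\rangle\ge0$ for all $y\in K_1$. A nonzero vector of $K_1$ has a positive inner product with at least one generator, and (6) follows.

For type III, let $\gamma$ be the polygon of Lemma 2. We claim that the projections of its vertices onto $E$ contain zero in their convex hull. Otherwise $P_E\gamma$ stays in an open half-plane and has periodic polar coordinates $(\rho,\theta)$. Condition (3) becomes

$$g(\theta)\,\rho'/\rho+h(\theta)\,\theta'>0,$$

where $g,h$ are smooth and $g\le0$. If $g(\theta_0)=0$, then $\theta$ can pass through $\theta_0$ only strictly, and always in the same direction. Being periodic, $\theta$ never takes this value. Hence $g(\theta)<0$ along the curve. Dividing by $g(\theta)$ and integrating over one period gives $0<0$, which proves the claim.

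Consequently, some convex combination $z$ of iterates is orthogonal to $E$, and hence to the range of $C$. Since $K$ is pointed, $z\ne0$. So $\langle z,x_j\rangle>0$ for one of these iterates, and (6) holds. □

## 4 | FAILURE ON PROPER CONES

### 4.1 | Dominant pairs

We say that $\theta\in\mathbb C$ *dominates* $\lambda$ if $|\theta|>|\lambda|$ in the case of the CPIM, and if $|\theta|<|\lambda|$ in the case of the ICPIM. In both cases, a real eigenvalue $\theta$ of a compression of $A$ dominates $\lambda(x)$ exactly when $\theta>\lambda(x)$.

A unit vector $e$ and a plane $F$ form a *dominant pair* if $F$ is orthogonal to $e$ and $Ae$, the compression $A_F$ is asymmetric, and both eigenvalues of $A_F$ dominate $\lambda=\lambda(e)$. In this situation we put $V=\mathbb Re\oplus F$, so that $A_Ve=\lambda e$.

**Lemma 3.** *Let $(e,F)$ be a dominant pair. Let $K\subset V$ contain $e$ in its interior relative to $V$, and suppose that $\langle e,x\rangle>0$ on $\Sigma_K$. There are a norm $|\cdot|$ on $F$ and constants $\kappa>1$, $m>0$ such that $\varphi(x)=|P_Fx|/\langle e,x\rangle$ satisfies*

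$$\varphi(H_K(x))\ge\min\{\kappa\varphi(x),m\},\qquad x\in\Sigma_K. \tag{7}$$

*Proof.* The point $e$ is fixed, and (P3) applies near it. In the chart $y=P_Fx/\langle e,x\rangle$, the derivative of $H_K$ at $e$ is $A_F/\lambda$ for the CPIM and $\lambda A_F^{-1}$ for the ICPIM. Its eigenvalues lie outside the closed unit disk. In an adapted norm, therefore, $\varphi(H_K(x))\ge\kappa\varphi(x)$ near $e$. By (P3), $H_K(x)=e$ only if $x=e$. Compactness gives the bound $m$ on the rest of $\Sigma_K$. □

**Lemma 4.** *If $A$ is definite and has a dominant pair $(e,F)$, then there is a three-dimensional elliptic cone $K_0$ on which the method fails from every starting point except $e$. Moreover, given $\varepsilon>0$, for all matrices close enough to $A$ and all cones close enough to $K_0$, the method fails from every $x_0$ with $\|x_0-e\|\ge\varepsilon$.*

*Proof.* Put $D=A_F-\lambda I$. Its eigenvalues are nonreal or both positive, so $\det D>0$. Let $R$ be a rotation of $F$ by a right angle. Then $\det RD>0$, and $\operatorname{tr}RD\ne0$ because $D$ is asymmetric. By Lyapunov's theorem, there is a symmetric positive definite $G$ on $F$ for which the quadratic form $\langle RDy,Gy\rangle$ is definite. For small $\delta>0$, define

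$$K_0=\{te+y:\ y\in F,\ \langle Gy,y\rangle^{1/2}\le\delta t\}.$$

Suppose that $x=e+y$, with $y\ne0$, is a $K_0$-eigenvector. The ellipse of points $e+y'$ with $\langle Gy',y'\rangle=\langle Gy,y\rangle$ lies in $K_0$. By (1), the linear form $\langle\lambda(x)x-Ax,\cdot\rangle$ attains its minimum over this ellipse at $x$. Hence it vanishes on the tangent vector $R^TGy$, and

$$0=\langle Ax-\lambda(x)x,R^TGy\rangle=\langle RDy,Gy\rangle+O(\|y\|^3).$$

This is impossible for small $\delta$. So $e$ is the only fixed point, and (7) proves the first assertion.

Choose $r\in(0,m)$ such that $\varphi(x)>r$ for all $x\in\Sigma_{K_0}$ with $\|x-e\|\ge\varepsilon$. By (7), the compact set $\{x\in\Sigma_{K_0}:\varphi(x)\ge r\}$ is mapped into $\{\varphi>r\}$, and it contains no fixed point. By (P2) and compactness, all these properties hold for nearby matrices and cones. □

### 4.2 | The characterization

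**Lemma 5.** *Let $n\ge5$, and let $A$ be definite with no dominant pair. Then $A$ is of type I, II, III, or IV. In the last case, $A$ is negative definite.*

*Proof.* Assume $\Omega\ne0$. Suppose first that $S=\alpha I$. Choose a three-dimensional $V$ with $\Omega_V\ne0$, a unit vector $e\in\ker\Omega_V$, and $F=V\cap e^\perp$. The eigenvalues of $A_F$ are $\alpha\pm i\omega$ with $\omega\neq0$, so $(e,F)$ is dominant if $\alpha>0$. This settles the case of scalar $S$, which we now exclude.

For a unit vector $x$, put $W(x)=\{x,Ax\}^\perp$. Its dimension is at least three.

*Step 1. If $W=W(x)$ and $S_W-\lambda(x)I$ is positive semidefinite and nonzero, then $\Omega_W=0$.*

Otherwise, choose $y\in W$ with $\lambda(y)>\lambda(x)$ and $g=\Omega_Wy\ne0$. Choose a nonzero $z\in W$ orthogonal to $y$ and $g$, and put $F_t=\operatorname{span}(y,z+tg)$. The compression to $F_t$ is asymmetric for $t\ne0$. For $t=0$ it is symmetric, with eigenvalues $\theta_1\le\theta_2$ satisfying $\theta_1\ge\lambda(x)$ and $\theta_2>\lambda(x)$.

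If $\theta_1>\lambda(x)$, then $(x,F_t)$ is dominant for small $t\ne0$ by continuity. If $\theta_1=\lambda(x)$, the eigenvalues remain real for small $t$, and the larger one remains above $\lambda(x)$. Moreover,

$$\det(A_{F_t}-\lambda(x)I)=\det(S_{F_t}-\lambda(x)I)+\det\Omega_{F_t}>0,\qquad t\ne0.$$

So both eigenvalues exceed $\lambda(x)$, and the pair is again dominant. This contradiction proves Step 1.

*Step 2. The matrix $\Omega$ has rank two.*

Let $s$ be the least eigenvalue of $S$ and $N$ its eigenspace. For a unit vector $x\in N$, we have $W(x)=\{x,\Omega x\}^\perp$. If $\Omega x=0$, then both $S-sI$ and $\Omega$ have nonzero compressions to $W(x)=x^\perp$, contrary to Step 1. Thus $\Omega$ is injective on $N$.

If $S_{W(x)}=sI$, then $N$ contains the hyperplane $W(x)\oplus\mathbb Rx=(\Omega x)^\perp$, and so equals it. This cannot hold for every unit $x\in N$, because $\Omega$ would then map the hyperplane $N$ injectively into a line. By Step 1, there is therefore a unit vector $x\in N$ with $\Omega_{W(x)}=0$. Since $\Omega x\perp W(x)$, the compression of $\Omega$ to the hyperplane $W(x)\oplus\mathbb Rx$ vanishes. Hence $\Omega$ has rank two.

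*Step 3. We have $A=\alpha I+B$ with $B$ planar.*

Let $E$ be the range of $\Omega$ and put $Q=I-P_E$. Then $\langle\Omega y,z\rangle$ is a nonzero multiple of $\det(P_Ey,P_Ez)$, and $P_E$ is injective on $N$. Keep the vector $x$ of Step 2. If $y\in N\cap W(x)$, then $P_Ey$ is parallel to $P_Ex$. So $y$ is parallel to $x$, which forces $y=0$. Consequently, $S_{W(x)}-\lambda(x)I$ is positive definite.

Since $x$ and $Ax$ are independent, the same is true for all unit vectors $x'$ near $x$. Step 1 gives $\Omega_{W(x')}=0$, that is, $P_EW(x')\ne E$. Thus $\operatorname{span}(x',Ax')$ contains a nonzero vector of $E$, and

$$Qx'\wedge QAx'=0.$$

This homogeneous polynomial identity extends to all $x'\in\mathbb R^n$. Taking $x'\in E^\perp$ gives $QAQ=\alpha Q$ for some $\alpha$. Taking $x'=y+z$, with $y\in E$ and $z\in E^\perp$, then gives $z\wedge QAy=0$ for all such $z$, so $QAy=0$. Therefore $QA=\alpha Q$. Since $Q\Omega=\Omega Q=0$, also $AQ=\alpha Q$, as required.

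*Step 4. The matrix $A$ is of type II or III.*

Otherwise $\det B_E>0$, and $\langle By,y\rangle>0$ for some unit vector $y\in E$. Complete $y$ to an orthonormal basis $y,y'$ of $E$, and choose orthonormal $e,z\in E^\perp$. On the plane

$$F=\operatorname{span}\big(y,\ ty'+\sqrt{1-t^2}\,z\big),$$

the matrix of $B_F$ is $\operatorname{diag}(1,t)B_E\operatorname{diag}(1,t)$. For small $t>0$, it is asymmetric and has two positive eigenvalues. Since $Ae=\alpha e$, the pair $(e,F)$ is dominant, a contradiction. □

**Theorem 2.** *Let $n\ge5$.*

1. *For a negative definite $A$, the ICPIM is globally convergent on every proper cone if and only if $A$ is of type I, II, III, or IV.*
2. *For a real matrix $A$, there is a positive definite shift $A+\beta I$ for which the CPIM is globally convergent on every proper cone if and only if $A$ is of type I, II, or III. In that case, every sufficiently large $\beta$ works.*

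*In all other cases, and for each shift that gives the required definiteness, the method fails from an open set of starting points on some proper ellipsoidal cone and on some proper polyhedral cone.*

*Proof.* Sufficiency is Theorem 1. In the remaining cases, Lemma 5 provides a dominant pair. The cone $K_0$ of Lemma 4 is a limit of proper ellipsoidal cones, obtained by adding short axes in $V^\perp$. It is also a limit of proper polyhedral cones. Apply Lemma 4 with a small $\varepsilon$. □

## 5 | THE PARETO CONE

The cones of Section 4 are thin and depend on $A$. We now allow only the cones $U\mathbb R^n_+$ with $U$ orthogonal. Equivalently, the method is applied to $U^TAU$ on the Pareto cone. We assume that

$$n\ge21,\qquad\operatorname{rank}(A-\alpha I)\ge3\quad\text{for all }\alpha\in\mathbb R. \tag{8}$$

**Lemma 6.** *Let $A$ be definite and asymmetric, let $S$ be nonscalar, and assume (8). There is a three-dimensional subspace $V$ with the following properties:*

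1. *$A_V$ has eigenvalues $\lambda$ and $\lambda\exp(\pm i\phi)$, where $\lambda$ is real and $\phi/\pi$ is irrational;*
2. *a unit eigenvector $e$ of $A_V$ for $\lambda$ satisfies $Ae\ne\lambda e$;*
3. *$V$ is a limit of subspaces on which the nonreal eigenvalues of the compression dominate the real one.*

*Proof.* Let $s_1\le\dots\le s_n$ be the eigenvalues of $S$. Put $\alpha=s_{\lceil n/2\rceil}\neq0$ and $C=A/\alpha-I$. The matrix $C$ is neither symmetric nor skew-symmetric, and its rank is at least three.

*Step 1. Some three-dimensional compression $C_X$ is nonsingular and asymmetric.*

A generic subspace $X$ of dimension $\operatorname{rank}C$ is complementary to both $\ker C$ and $\ker C^T$, so $C_X$ is nonsingular. It is also neither symmetric nor skew-symmetric. For a unit vector $\nu\in X$,

$$\det C_{X\cap\nu^\perp}=\det C_X\cdot\langle C_X^{-1}\nu,\nu\rangle. \tag{9}$$

Since $C_X^{-1}$ is not skew-symmetric, a generic hyperplane of $X$ inherits all three properties. Repeat until $\dim X=3$.

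*Step 2. Choice of a basis of $X$.*

Let $\sigma$ be the sign of $\det C_X$, and put $q(y)=\sigma\langle Cy,y\rangle$ on $X$. The matrix $\sigma C_X$ has a positive eigenvalue. Hence $q$ takes a positive value and, by (9), the open set $\mathcal F$ of planes $F\subset X$ with $\det C_F>0$ is nonempty.

The form $q$ cannot be negative definite on every plane of $\mathcal F$. If it were, its signature would be $(+,-,-)$. On a plane tangent to its null cone, $\det C_F$ equals the determinant of the skew-symmetric part of $C_F$. The normals of these planes span $X$, so this determinant is positive for one of them. That plane belongs to $\mathcal F$, a contradiction.

Every vector with $q\ge0$ is a limit of vectors with $q>0$. After a perturbation, we therefore obtain $F\in\mathcal F$ such that $C_F$ is asymmetric and $q$ takes a positive value on $F$. In a suitable, not necessarily orthonormal, basis of $F$, the bilinear form of $\sigma C$ has the matrix

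$$\begin{pmatrix}1&\omega\\-\omega&b\end{pmatrix},\qquad\omega\ne0,\quad b+\omega^2>0.$$

Multiplying the second basis vector by $t$ gives trace $1+bt^2$ and discriminant $(1-bt^2)^2-4t^2\omega^2$. Take $t^2=1/b$ if $b>0$, take $t$ large if $b=0$, and take $t^2$ slightly below $-1/b$ if $b<0$. The trace is then positive and the discriminant negative. Thus $F$ has a basis $g_1,g_2$ for which $(\langle g_i,Cg_j\rangle)$ has nonreal eigenvalues $\theta,\bar\theta$ with $\sigma\operatorname{Re}\theta>0$.

Choose a nonzero $f\in X$ with $Cf\perp F$. Since $C_F$ is nonsingular, $f\notin F$. In the basis $f,g_1,g_2$, the bilinear form of $C$ is block triangular. Its determinant has sign $\sigma$, so we may scale $f$ to get $\langle Cf,f\rangle=\sigma$.

Put $L=[\delta f,\ \varepsilon g_1,\ \varepsilon g_2]$. The eigenvalues of $I+L^TCL$ are

$$1+\sigma\delta^2,\qquad1+\varepsilon^2\theta,\qquad1+\varepsilon^2\bar\theta,$$

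and the first coordinate vector belongs to the first of them. Choose a small $\varepsilon>0$ for which $\arg(1+\varepsilon^2\theta)/\pi$ is irrational. Since $\sigma\operatorname{Re}\theta>0$, there is a small $\delta>0$ with $1+\sigma\delta^2=|1+\varepsilon^2\theta|$. We may assume $\|L\|<1$.

*Step 3. Realization of $L^TCL$ as a compression.*

For each $i\le\lceil n/2\rceil$, we have $s_i\le\alpha\le s_{n+1-i}$. So the span of the corresponding orthonormal eigenvectors of $S$ contains a nonzero vector with $\langle Cy,y\rangle=0$. These vectors span a subspace of dimension at least 11 on which the symmetric part of $C$ vanishes as a form.

Its intersection with $(CX+C^TX)^\perp$ has dimension at least five. A skew-symmetric form on such a space vanishes on a three-dimensional subspace. Thus there is an $n\times3$ matrix $Z$ with orthonormal columns such that

$$Z^TCZ=Z^TCL=L^TCZ=0.$$

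Put $L_1=(I-ZZ^T)L$ and $Y=L_1+Z(I-L_1^TL_1)^{1/2}$. The columns of $Y-L$ lie in the range of $Z$, so

$$Y^TY=I,\qquad Y^TCY=L^TCL,\qquad Z^TCY=0.$$

Let $V$ be the range of $Y$, and let $e$ be the first column of $Y$. Property 1 holds with $\lambda=\alpha(1+\sigma\delta^2)$. Since $Z^TCe=0$ and $Z^Te\ne0$, we have $Ce\ne\sigma\delta^2e$, which is property 2. Varying $\delta$ with $\varepsilon$ fixed moves the real eigenvalue in either direction and leaves the other two unchanged. This gives property 3. □

**Theorem 3.** *Let $A$ be definite and satisfy (8).*

1. *If $A$ is positive definite, the CPIM is globally convergent on $U\mathbb R^n_+$ for every orthogonal $U$ if and only if $A$ is symmetric.*
2. *If $A$ is negative definite, the ICPIM has this property if and only if $A$ is symmetric or $A+A^T$ is scalar.*

*In all other cases, there are an orthogonal $U$ and a unit vector $x_0\ge0$ such that the method fails on $\mathbb R^n_+$ for every matrix near $U^TAU$ and every starting point near $x_0$.*

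*Proof.* Sufficiency is Theorem 1. For the converse, we construct the columns $\nu_1,\dots,\nu_n$ of $U$. Let $V$ be the span of the first three, and let $K$ be the face they generate. Below, $H=H_K$, and $v,w$ refer to (2) for this face.

In each case, $A_V$ will have two nonreal eigenvalues and a real eigenvalue $\lambda$ with unit eigenvector $e$. The vector $r=\lambda e-Ae\in V^\perp$ will be nonzero. We choose the bases of $V$ and $V^\perp$ so that $e$ and $r$, respectively, have positive coordinates. We shall also find compact neighborhoods $\mathcal N\subset\mathcal O$ of $e$ in $\Sigma_K$ and an integer $l\geq1$ such that, with interiors relative to $\Sigma_K$,

- (a) $H^k(\mathcal N)\subset\operatorname{int}\mathcal O$ for $0\le k\le l$, and $H^l(\mathcal N)\subset\operatorname{int}\mathcal N$;
- (b) $e$ is the only fixed point of $H$ in $\mathcal O$;
- (c) $\langle w(x),\nu_i\rangle>0$ for all $x\in\mathcal O$ and $i\ge4$;
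- (d) $V$ is a limit of subspaces on which the nonreal eigenvalues dominate the real one.

*Step 1. These properties suffice.*

Work in the coordinates given by $U$, keep the sets fixed, and perturb the matrix. Properties (a) and (c) persist. So does (b), with $e$ replaced by the perturbed eigenvector. Indeed, any fixed point in $\mathcal O$ must be near $e$, and by (P3) it is an eigenvector of the leading $3\times3$ block. By (d), after a small change of $U$ we may assume that $(e,V\cap e^\perp)$ is a dominant pair. This property also persists.

By (c), $v(x)$ solves (2) for the whole orthant whenever $x$ is in or near $\mathcal O$. An orbit starting at $x_0\in\mathcal N\setminus\{e\}$ stays in $\mathcal O$ by (a), and it stays away from $e$ by Lemma 3. By (b), the method fails from $x_0$. For nearby matrices and nearby starting points in the orthant, the first iterate lies in the face and the $l$th lies in $\mathcal N\setminus\{e\}$. So the method fails from these points as well.

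*Step 2. The CPIM with $A=\alpha I+\Omega$.*

By (8), $\Omega$ has rank at least four. Choose an invariant plane $F$ with $\Omega_F\ne0$ and a unit vector $e\perp F$ with $\Omega e\ne0$. Put $V=\mathbb Re\oplus F$ and $\mathcal N=\mathcal O=\Sigma_K$. Properties (a) and (d) are immediate.

For $x\in\Sigma_K$, we have $P_{V^\perp}w=\langle e,x\rangle r$, which gives (c). If $x$ is a fixed point, then $-\Omega_Vx\in K^*\cap V$. This vector is orthogonal to the relative interior point $e$, so it vanishes. Hence $x=e$, which is (b).

*Step 3. The case of nonscalar $S$.*

Take $V$ and $e$ from Lemma 6, so that (d) holds. Put $\Lambda=A_V/\lambda$ for the CPIM and $\Lambda=\lambda A_V^{-1}$ for the ICPIM. Then $\Lambda$ is positive definite and fixes $e$. It acts on a complementary plane $F'$ as an irrational rotation for some Euclidean norm $|\cdot|$. Define

$$\psi(te+y)=|y|/t,\qquad t>0,\quad y\in F',$$

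so that $\psi\circ\Lambda=\psi$.

Choose the basis of $V$ so that the coordinates of $e$ are $h,\sqrt{(1-h^2)/2},\sqrt{(1-h^2)/2}$, with $h>0$ small. Let $\psi_0$ be the largest number for which the elliptic cone $\{\psi\le\psi_0\}$ lies in the half-space $\langle\nu_1,\cdot\rangle\ge0$. Then $\psi_0=O(h)$.

At $x=e$, the vectors $v$ and $w$ are positive multiples of $e$ and $r$. By (P1), there is a neighborhood of $e$, independent of small $h$, on which the second and third coordinates of $v$ are positive and the inequalities in (c) hold. Fix $h$ so small that this neighborhood contains all unit vectors with $\psi\le2\psi_0$.

For such $x\in\Sigma_K$, the vector $P_Vw$ is a nonnegative multiple of $\nu_1$. Therefore $H(x)$ is the normalization of

$$\Lambda x+\frac{\max\{0,-\langle\nu_1,\Lambda x\rangle\}}{\langle\nu_1,b\rangle}\,b, \tag{10}$$

where $b=\nu_1$ for the CPIM and $b=\Lambda\nu_1$ for the ICPIM. In both cases, $\langle\nu_1,b\rangle>0$.

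The cone $\{\psi\le\psi_0\}$ touches the plane $\langle\nu_1,\cdot\rangle=0$ along a single ray. On that ray, $\nabla\psi$ is a negative multiple of $\nu_1$. So $\psi$ decreases strictly in the direction $b$ near the ray.

Choose $\psi_2\in(\psi_0,2\psi_0)$ close to $\psi_0$. If $\psi(x)\le\psi_2$ and $\langle\nu_1,\Lambda x\rangle<0$, then $\Lambda x$ is close to the ray and the correction in (10) is small. Hence, on $\mathcal O=\{x\in\Sigma_K:\psi(x)\le\psi_2\}$, each step either is the normalized rotation $\Lambda$ or strictly decreases $\psi$. This proves (b), and (c) already holds.

Finally, let $\psi_0<\psi_1<\psi_2$ and $\mathcal N=\{x\in\Sigma_K:\psi(x)\le\psi_1\}$. If $\psi(x)=\psi_1$, the irrational rotation gives $\langle\nu_1,\Lambda^kx\rangle<0$ for some $k$, so $\psi$ eventually decreases. The relatively open sets $\{x\in\mathcal N:\psi(H^k(x))<\psi_1\}$ therefore increase with $k$ and cover $\mathcal N$. By compactness, one of them equals $\mathcal N$, which gives (a). □

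## 6 | APPLICATIONS

- The asymmetric test matrix $A_2$ in the work of Abdi and Shakeri [9] is pentadiagonal, with ones on its second superdiagonal and subdiagonal. Thus its symmetric part is nonscalar, and $\operatorname{rank}(A_2-\alpha I)\ge n-2$ for every $\alpha$. Theorem 3 applies when $n\ge21$. For either method and any admissible shift, failure has positive probability if the orthonormal basis and the starting point are chosen uniformly at random. The success of the ICPIM in their Table 3 therefore cannot follow from an orthogonally invariant property of $A_2$ that guarantees global convergence.

- On the second-order cone, Tables 2 and 4 of [9] report a single ICPIM iteration in every run. The starting point $x_0=(1,0,\dots,0)^T$ offers an explanation. Put $J=\operatorname{diag}(1,-1,\dots,-1)$. If $v=v(x_0)$ lies on the boundary, then $w=sJv$ with $s\ge0$. Since $x_0=(v+Jv)/(2v_1)$, equation (2) gives
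$$-\frac{1}{2v_1}v-Av=\Big(s+\frac1{2v_1}\Big)Jv.$$
So $v$ solves (1) exactly, whether or not the negative definite matrix $A$ is symmetric. Such runs do not test the long-term behavior of the iteration.

## 7 | CONCLUSION

For $n\ge5$, we have identified all matrices for which the ICPIM, or the CPIM with a suitable shift, is globally convergent on every proper cone. The two classes differ exactly by the shifted skew-symmetric matrices. Under (8), rotated copies of the Pareto cone already impose the same restrictions. Hence, within this range, any further sufficient condition for global convergence on the Pareto cone must depend on the basis.

The dimensions 5 and 21 are not claimed to be optimal. We have not determined the smallest CPIM shift for type III, or the behavior on the Pareto cone of those rank-two modifications of scalar matrices that fall outside the four types.
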